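\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Incremental Learning on Every Dictionary:\\ How Depth Matches Greedy Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on deep models is thought to add features only as it needs them, much like a greedy algorithm. Existing proofs that the trajectory stays sparse assume nearly uncorrelated features, whereas greedy algorithms work on every dictionary. We remove this assumption for diagonal networks of depth at least three with independent Gaussian initialization. For every dictionary, every smooth convex loss and every reference predictor $\sigma^*$, gradient flow from a polynomially small initialization comes within $\eps$ of the loss of $\sigma^*$ after activating only $\tilde O(1+\|\sigma^*\|_1^2/\eps)$ features. This is the guarantee of orthogonal matching pursuit, up to logarithms. The flow also matches that algorithm's metric entropy rate and, at depth three, its linear rate for sparse targets. Depth and randomness are both necessary: the guarantee fails at depth two however small the initialization is, and it fails at every depth under uniform initialization. We extend the analysis to classification, where $\tilde O(1/\gamma^2)$ features are ever activated on any dataset with $\ell_1$ margin $\gamma$, and to nonlinear networks whose features are trained.
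\end{abstract}

\section{Introduction}

An over-parameterized network can fit its training data in many ways, and the optimizer chooses among them. One explanation for the good choices of gradient descent is that it tries simple predictors before complicated ones. Building on \citet{saxe} and \citet{gidel}, \citet{gissin} made this precise for a deep linear toy model with uncorrelated features. Its coordinates are learned one after another, from a polynomially small initialization at depth three but only from an exponentially small one at depth two. They also found experimentally that on a random dictionary the deep model selects nearly the same first features as orthogonal matching pursuit (OMP), and proposed to view its training as a greedy algorithm in continuous time.

The strength of greedy algorithms is that their sparsity guarantees hold for \emph{every} dictionary \citep{devore,barron,ssz}. Sparsity guarantees for the trajectory of gradient descent have instead relied on restricted isometry or incoherence \citep{vask,li21}. These conditions exclude the dictionaries that arise in wide networks, where many neurons are highly correlated.

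For general data, two other kinds of result are known. The first describes the end point of training: a solution of minimal $\ell_1$ norm in regression from vanishing initialization \citep{woodworth}, or a stationary point of a margin problem in classification \citep{gunasekar,lyu}. The second identifies the limiting trajectory as the initialization vanishes \citep{berthier,pesme}. The work closest to ours is \citet{zhao}, who find this limit for deep diagonal networks with a generic initialization. Each feature enters when its accumulated gradient reaches a threshold set by its initial weights. The limiting algorithm differs from OMP, and can drop features as well as add them. \citet{yarotsky} obtain a greedy matching from similar random activation times, for a diagonal tensor target. To our knowledge, no earlier result bounds the number of features in use by the accuracy reached, on a general dictionary.

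We prove such bounds, at finite initialization scales. Our starting point is a general law: at depth $N\ge3$, the number of features ever activated is at most the square of the accumulated residual, up to logarithms. It needs no convexity and no assumption on correlations. It holds because the thresholds are independent and can never be crossed, so a short trajectory cannot be tuned to touch many of them. From this argument we recover three classical guarantees of OMP. We then give a depth separation that no initialization scale can close: on a simple dictionary of $d$ features, a deep model uses polylogarithmically many features while a depth-2 model needs $\Omega(d/\log d)$. Finally, we treat classification over infinite time and networks with a trained nonlinear layer.

\section{Dynamical Analysis of a Deep Diagonal Model}

\subsection{Preliminaries}

A dictionary is a matrix $X\in\R^{n\times d}$ with columns $x_1,\dots,x_d$ of Euclidean norm $\|x_j\|\le1$. One may think of $x_j$ as the normalized values of feature $j$ on $n$ examples. The model outputs $X\sigma$ and has loss $\ell(\sigma)=F(X\sigma)$, where $F\ge0$ has a locally Lipschitz gradient. Unit $j$ holds weights $w_j\in\R^N$, and
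\begin{equation}\label{eq:model}
\sigma_j=\prod_{l=1}^N w_{j,l},\qquad w_j(0)=\sigma_0^{1/N}\xi_j,\qquad \xi_1,\dots,\xi_d\sim\mathcal N(0,I_N)\text{ independent}.
\end{equation}
Here $N$ is the depth and $\sigma_0>0$ is the initialization scale. We assume $N\ge3$ except in Theorem~\ref{thm:sep}.

We run gradient flow with time normalized as $\dot w=-\sigma_0^{2/N-1}\nabla_w\ell$. The flow exists for all time because $\ell\ge0$ bounds $\int\|\dot w\|^2$. Let $r(t)=-\nabla F(X\sigma(t))$ be the residual, and let $u_j=\sigma_0^{-1/N}w_j$. Then
\begin{equation}\label{eq:flow}
\dot u_{j,l}=\ip{x_j}{r}\prod_{i\ne l}u_{j,i},\qquad u_j(0)=\xi_j,\qquad \sigma_j=\sigma_0\prod_l u_{j,l}.
\end{equation}

Fix a failure probability $\delta\in(0,\frac12)$ and set
\[
\rho=\sqrt N+\sqrt{2\log(8d/\delta)},\qquad K=(3\rho)^{3N},\qquad \eta=\frac1{8\rho^N}.
\]
By Gaussian concentration, $\max_j\|\xi_j\|\le\rho$ with probability at least $1-\delta/8$. The letter $C$ denotes constants that depend only on $N$. The notation $\tilde O$ hides logarithms and treats $N$ and $\delta$ as fixed.

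\subsection{Gradient Flow and Random Thresholds}

Each unit moves along a fixed curve, and its position on the curve is its accumulated gradient. This representation appears in \citet{woodworth} and \citet{moroshko} for uniform initialization, and the thresholds below are those of \citet{zhao}. We need some quantitative facts about them.

\begin{lemma}\label{lem:thr}
Let $\xi\sim\mathcal N(0,I_N)$, and let $u(\theta)$ solve $u_l'=\prod_{i\ne l}u_i$ with $u(0)=\xi$. Almost surely its maximal interval $(-b^-,b^+)$ is bounded, and $\|u\|\to\infty$ at both ends. Write $b=b^++b^-$ and $h=\prod_lu_l$, and let $v$ be the coordinate of $u$ of least modulus. Let $g$ equal $b^+-\theta$ if $h\ge0$ and $b^-+\theta$ otherwise. Then $(v^2/2)'=h$, and:
\begin{enumerate}
\item[(i)] $b^\pm(c\xi)=c^{2-N}b^\pm(\xi)$ for $c>0$, and $b^\pm\ge\|\xi\|^{2-N}$.
\item[(ii)] If $\|\xi\|\le\rho$ and $|h|\ge K$, then $g\le\eta$.
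\item[(iii)] $\E\, b^{(N-1)/(N-2)}\le C$.
\item[(iv)] If $N=3$ and $\|\xi\|\le\rho$, then $|h|g\le2(v^2+\rho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Permuting coordinates or flipping two signs changes neither $h$ nor the interval, so we may assume $\xi_l>|\xi_1|$ for $l\ge2$. The differences $c_l=u_l^2-u_1^2>0$ are conserved. Hence $v=u_1$, and
\[
v'=P(v):=\prod_{l\ge2}\sqrt{v^2+c_l},\qquad h=vP(v),\qquad b=\int_\R\frac{dx}{P(x)}<\infty,\qquad g=\int_{|v|}^\infty\frac{dx}{P(x)}.
\]

(i) The solution from $c\xi$ is $cu(c^{N-2}\theta)$. Also $(\|u\|^2)'=2Nh$ and $|h|\le(\|u\|^2/N)^{N/2}$, so $|(\|u\|^{2-N})'|\le(N-2)N^{1-N/2}\le1$. Since $\|u\|^{2-N}$ tends to zero at both ends, the lower bound follows.

(ii) We have $v^2+\rho^2\ge|h|^{2/N}\ge(3\rho)^6$, so $|v|\ge8\rho^3$. Thus $g\le|v|^{2-N}\le\eta$.

(iii) H\"older's inequality gives $b\le\pi\prod_{l\ge2}c_l^{-(N-2)/(2N-2)}$, so it suffices to bound $\E\prod_l c_l^{-1/2}$. For a standard Gaussian $Z$ and $a>0$, let
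\[
I(a)=\E\big[(Z^2-a^2)^{-1/2};\,|Z|>a\big]\le C(1+|\log a|).
\]
Summing over the position of the smallest coordinate, $\E\prod_l c_l^{-1/2}=N\,\E\, I(|Z|)^{N-1}\le C$.

(iv) For $x\ge|v|$, the ratio $(v^2+c)/(x^2+c)$ is nondecreasing in $c$. Therefore
\[
P(v)g\le\int_{|v|}^\infty\frac{v^2+\rho^2}{x^2+\rho^2}\,dx\le\frac\pi2\sqrt{v^2+\rho^2}.\qedhere
\]
\end{proof}

In \eqref{eq:flow}, unit $j$ is at the point $u(\theta_j(t))$ of its own curve. Since the weights stay finite,
\begin{equation}\label{eq:box}
-b_j^-<\theta_j(t):=\int_0^t\ip{x_j}{r}<b_j^+\qquad\text{for all $j$ and $t$}.
\end{equation}
So a unit is large only when it nearly touches a threshold, and no unit ever crosses one.

\section{Incremental Learning}

On a correlated dictionary there is no preferred order in which features should be learned. We therefore measure incremental learning by counting the units that have left the scale of the initialization.

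\begin{definition}
The active set is $A(t)=\{j:|\sigma_j(t)|\ge K\sigma_0\}$. The set of units activated by time $t$ is $S(t)=\bigcup_{t'\le t}A(t')$. The pruned model is obtained by setting $\sigma_j(t)$ to zero for all $j\notin A(t)$.
\end{definition}

Pruning changes the output by at most $dK\sigma_0$. As $K$ is polylogarithmic, this is negligible at a polynomially small initialization.

Our first theorem uses nothing about the loss. It also allows the features to move.

\begin{theorem}\label{thm:law}
Fix a dictionary $X$. With probability at least $1-\delta/4$, the following holds simultaneously for all continuous $r(t)$ and $X(t)$ with $X(0)=X$, and all $T$ for which the solution of \eqref{eq:flow} driven by them exists on $[0,T]$:
\[
|S(T)|\le C\rho^{2N+2}(1+R^2)(1+\Delta^2),\qquad R=\int_0^T\|r\|\,dt,\qquad\Delta=\max_{t\le T}\|X(t)-X\|_F.
\]
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:law})]
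Let $\Delta=0$, and first fix the curve $t\mapsto\int_0^tr$ independently of the thresholds. Given that a unit comes within $2\eta$ of a threshold, it overshoots by $\eta$ with probability at least $\frac12$. The probability that $s$ units come close while none overshoots is therefore exponentially small in $s$. The true curve does depend on the thresholds. But at resolution $\eta$ the dictionary distinguishes only $\exp(\tilde O(R^2))$ curves of length $R$, and a union bound covers them all.
\end{proof}

We now turn to convex losses. Fix any reference vector $\sigma^*\in\R^d$, which need not be sparse or optimal. Let $T_\eps$ be the first time at which $\ell(\sigma(t))\le\ell(\sigma^*)+\eps$. Let $H(a)$ be the logarithm of the number of Euclidean balls of radius $a$ needed to cover $\operatorname{conv}\{\pm x_1,\dots,\pm x_d\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
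Let $X$ be any dictionary, and let $F\ge0$ be convex with a $1$-Lipschitz gradient. Put $B=\|\sigma^*\|_1+d\sigma_0$ and $Q=(1+B/\sqrt\eps)/\delta$. With probability at least $1-\delta$, for all $\eps>0$ we have $T_\eps\le CB/(\delta\eps)$ and
\begin{align}
|S(T_\eps)|&\le C\rho^{2N+2}Q^2,\label{eq:maurey}\\
\max_{t\le T_\eps}|A(t)|&\le C\,H\Big(\frac1{C\rho^NQ}\Big)+C\log(\rho Q).\label{eq:entropy}
\end{align}
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:main})]
By \eqref{eq:box}, $\ip{\sigma^*}{\theta}$ has a total budget of order $\|\sigma^*\|_1$. Convexity forces the flow to spend this budget as long as the excess loss is above $\eps$. It follows that, after subtracting the constant residual of $\sigma^*$, the accumulated residual is of order $B/\sqrt\eps$. Theorem~\ref{thm:law} then gives \eqref{eq:maurey}. For \eqref{eq:entropy} we count the possible values of $\theta(t)$ using the duality of metric entropy.
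\end{proof}

Bound \eqref{eq:maurey} matches, up to logarithms, the $O(\|\sigma^*\|_1^2/\eps)$ iterations of OMP and of its fully corrective version for smooth losses \citep{barron,ssz}. It does not depend on $n$, and it counts units that were later dropped.

Bound \eqref{eq:entropy} matches the entropy rate of OMP \citep{lisiegel}. It says that the number of active units is at most about the number of bits needed to specify an $\ell_1$-bounded predictor to the accuracy reached so far. For example, ReLU neurons with bounded parameters, in $L^2$ of the unit ball of $\R^p$, have $H(a)=O_p(a^{-2p/(p+3)})$ \citep{siegelxu}. For any finite set of such neurons and $B=O(1)$, the flow reaches excess squared loss $\eps$ with $\tilde O_p(\eps^{-p/(p+3)})$ active units.

The third classical guarantee of OMP is linear convergence to a sparse reference under a lower sparse eigenvalue condition \citep{ssz}. It too has a counterpart, proved in Appendix~\ref{app:linear}.

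\begin{theorem}\label{thm:linear}
Let $N=3$, $F(f)=\frac12\|f-y\|^2$ and $\eps\in(0,1]$, and let $\sigma^*$ have $k\ge1$ nonzero entries. For $\mu>0$ and a sufficiently large absolute constant $C_0$, put
\[
s=C_0\,\frac{\rho^8}{\delta^2}\,\frac k\mu\,\log^2\Big(3+\frac{\|\sigma^*\|_1}{\sqrt\eps}\Big).
\]
Suppose that $\|X\beta\|^2\ge\mu\|\beta\|^2$ for all $\beta$ with at most $s+k$ nonzero entries, and that $dK(1+\|\sigma^*\|_1)\sigma_0^{1/3}\le\sqrt\eps$. Then $|S(T_\eps)|\le s$ with probability at least $1-\delta$.
\end{theorem}

Finally, neither depth nor randomness can be dropped.

\begin{theorem}\label{thm:sep}
Let $e_0,\dots,e_d$ be orthonormal, $x_j=(e_0+e_j)/\sqrt2$ and $F(f)=\frac12\|f-e_0\|^2$. Let $d$ be sufficiently large and $0<\sigma_0\le d^{-2}$. Consider either
\begin{enumerate}
\item[(a)] depth $N=2$ with the Gaussian initialization \eqref{eq:model}, or
\item[(b)] any depth, with all weights initialized to $\sigma_0^{1/N}$.
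\end{enumerate}
With probability at least $1-1/d$, at all times $t$, every restriction of $\sigma(t)$ to at most $cd/\log d$ coordinates has loss at least $\frac18$. Here $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:sep}. On this problem the vector $\sigma^*=(\sqrt2/d,\dots,\sqrt2/d)$ has loss $1/(2d)$. So by Theorem~\ref{thm:main}, a Gaussian model of depth $N\ge3$ reaches any fixed loss with $O(\log^{N+1}d)$ units, at the same initialization scales. The example also shows that the dependence on $\eps$ in \eqref{eq:maurey} is optimal, since every $s$-sparse vector has loss at least $1/(2s+2)$.

In the separation of \citet{gissin}, depth two catches up once $\sigma_0$ is exponentially small. Here it never does. Informally, a depth-2 unit grows like $\sigma_0e^{2\theta_j}$, so it switches on over a window of $\theta_j$ as wide as the shift caused by its random initialization. Decreasing $\sigma_0$ moves the window without narrowing it. At depth three the window is much narrower than the random shift, and the initialization breaks ties between correlated features.

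\section{Incremental Learning in Other Models}

\subsection{Classification}

Let row $i$ of $X\in[-1,1]^{n\times d}$ be the $i$th example multiplied by its label. In this subsection the columns are not normalized. Let $F(f)=\sum_i\psi(f_i)$, where $\psi$ is the exponential or the logistic loss. The data have $\ell_1$ margin $\gamma>0$ if all entries of $X\sigma^*$ are at least $\gamma$, for some $\sigma^*$ with $\|\sigma^*\|_1=1$.

Limit directions of the flow are stationary points of the $\ell_{2/N}$ margin problem \citep{gunasekar,lyu}, but this alone does not make them sparse. For $X=\mathbf1\mathbf1^\top-I/2$, the uniform direction is stationary by symmetry, although any one feature gives margin $\frac12$. \citet{gissin} argued heuristically that the dynamics should keep the support small throughout training. The next theorem, proved in Appendix~\ref{app:class}, gives a bound for every separable dataset and every initialization scale.

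\begin{theorem}\label{thm:class}
Suppose the data have $\ell_1$ margin $\gamma$, and let $\sigma_0>0$ be arbitrary. With probability at least $1-\delta$, the loss tends to zero, the pruned model classifies all examples correctly for all large $t$, and
\[
\sup_{t\ge0}|S(t)|\le s:=\frac{C\rho^{2N+2}\log(2n)}{\delta^2\gamma^2}.
\]
If the examples are drawn independently from a distribution with $\ell_1$ margin $\gamma$, then with probability at least $1-2\delta$ the pruned model has test error at most $Cs\log(2dn)/n$ for all large $t$.
\end{theorem}

Up to logarithms, $s$ is the bound on the number of rounds AdaBoost needs to fit such data \citep{freund}. The deep model stays within it even when trained forever.

\subsection{Nonlinear Networks with Trained Features}

Consider a nonlinear hidden layer of width $d$, followed by $N$ diagonal layers. Its outputs on the training set are $\sum_j\sigma_j\phi(z_j)$, where $z_j\in\R^p$ are the weights of neuron $j$. We assume that $\phi:\R^p\to\R^n$ is twice continuously differentiable and $1$-Lipschitz, with $\|\phi\|\le1$. A $\tanh$ neuron on inputs in the unit ball, divided by $\sqrt n$, is an example.

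The $z_j(0)$ are drawn independently from a distribution $\nu$, and independently of $\xi$. The target is $y=\E_{z\sim\nu}[a(z)\phi(z)]$ with $\E\,a(z)^2\le1$. All weights are trained on the loss $\ell=\frac12\|y-\sum_j\sigma_j\phi(z_j)\|^2$, with no regularization:
\[
\dot w=-\sigma_0^{2/N-1}\nabla_w\ell,\qquad\dot z=-\kappa\nabla_z\ell,\qquad\kappa\ge0.
\]

\begin{theorem}\label{thm:nonlinear}
Let $\eps\in(0,1)$, $\sigma_0\le\sqrt\eps/(dK)$ and $\bar\kappa=1+\kappa\log(2/\eps)$, and suppose $d\ge C\bar\kappa/(\delta^2\eps)$. With probability at least $1-\delta$, the first time $T$ at which $\ell\le\eps$ is finite, the pruned network at time $T$ has loss at most $3\eps$, and
\[
|S(T)|\le\frac{C\rho^{2N+2}\,\bar\kappa}{\delta^3\eps}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:nonlinear}. When $\kappa=1$, neurons are trained on the time scale on which units are activated. The network then uses $\tilde O(1/\eps)$ neurons, with only logarithmic dependence on its width. When $\kappa=\sigma_0^{2/N-1}$, all weights have the same learning rate and we have ordinary gradient flow. For $N=3$ and $\sigma_0=\sqrt\eps/(dK)$, it uses $\tilde O(d^{1/3}\eps^{-7/6})$ of its $d$ neurons.

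\section{Conclusion}

A deep diagonal model with Gaussian initialization trades sparsity for accuracy as well as the classical guarantees for OMP do, up to logarithms, on every dictionary. Depth gives each unit a sharp threshold, and randomness keeps a short trajectory from touching many thresholds. Without either ingredient the guarantee fails.

Our results concern gradient flow, and we have not optimized the logarithms or the polynomial dependence on $1/\delta$. For nonlinear networks we show that sparsity survives feature learning, but not that it benefits from it. We do not know whether the factor $d^{1/3}$ for equal learning rates can be removed, or whether a similar law holds for fully connected layers.

\begin{thebibliography}{99}\small
\bibitem[Artstein et~al.(2004)]{ams} S.~Artstein, V.~Milman, and S.~Szarek. Duality of metric entropy. \emph{Annals of Mathematics}, 159, 2004.
\bibitem[Barron et~al.(2008)]{barron} A.~Barron, A.~Cohen, W.~Dahmen, and R.~DeVore. Approximation and learning by greedy algorithms. \emph{Annals of Statistics}, 36, 2008.
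\bibitem[Berthier(2023)]{berthier} R.~Berthier. Incremental learning in diagonal linear networks. \emph{JMLR}, 24, 2023.
\bibitem[Blumer et~al.(1989)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem[DeVore \& Temlyakov(1996)]{devore} R.~DeVore and V.~Temlyakov. Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5, 1996.
\bibitem[Freund \& Schapire(1997)]{freund} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 55, 1997.
\bibitem[Gidel et~al.(2019)]{gidel} G.~Gidel, F.~Bach, and S.~Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. \emph{NeurIPS}, 2019.
\bibitem[Gissin et~al.(2020)]{gissin} D.~Gissin, S.~Shalev-Shwartz, and A.~Daniely. The implicit bias of depth: How incremental learning drives generalization. \emph{ICLR}, 2020. arXiv:1909.12051.
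\bibitem[Gunasekar et~al.(2018)]{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Implicit bias of gradient descent on linear convolutional networks. \emph{NeurIPS}, 2018.
\bibitem[Kalai \& Vempala(2005)]{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 71, 2005.
\bibitem[Li et~al.(2021)]{li21} J.~Li, T.~Nguyen, C.~Hegde, and R.~Wong. Implicit sparse regularization: The impact of depth and early stopping. \emph{NeurIPS}, 2021.
\bibitem[Li \& Siegel(2024)]{lisiegel} Y.~Li and J.~Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Mathematical Models and Methods in Applied Sciences}, 2024. arXiv:2304.13332.
\bibitem[Lyu \& Li(2020)]{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Miller et~al.(2013)]{mpx} G.~Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
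\bibitem[Moroshko et~al.(2020)]{moroshko} E.~Moroshko, S.~Gunasekar, B.~Woodworth, J.~Lee, N.~Srebro, and D.~Soudry. Implicit bias in deep linear classification: Initialization scale vs training accuracy. \emph{NeurIPS}, 2020.
\bibitem[Osher et~al.(2016)]{osher} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao, and W.~Yin. Sparse recovery via differential inclusions. \emph{Applied and Computational Harmonic Analysis}, 41, 2016.
\bibitem[Pajor \& Tomczak-Jaegermann(1986)]{pajor} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the AMS}, 97, 1986.
\bibitem[Pesme \& Flammarion(2023)]{pesme} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem[Saxe et~al.(2014)]{saxe} A.~Saxe, J.~McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
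\bibitem[Shalev-Shwartz et~al.(2010)]{ssz} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20, 2010.
\bibitem[Siegel \& Xu(2024)]{siegelxu} J.~Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.
\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vask} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
\bibitem[Woodworth et~al.(2020)]{woodworth} B.~Woodworth, S.~Gunasekar, J.~Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem[Yarotsky et~al.(2026)]{yarotsky} D.~Yarotsky, E.~Golikov, and Y.~Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
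\bibitem[Zhao et~al.(2026)]{zhao} J.~Zhao, J.~Wang, J.~Yang, Z.~Bai, and Y.~Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. \emph{ICML}, 2026. arXiv:2607.12332.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

A \emph{profile} is a vector $M=(M_j^+,M_j^-)_{j\le d}\in\R^{2d}$. Write
\[
E_j(M)=\max(M_j^+-b_j^+,\;M_j^--b_j^-).
\]
We call $M$ \emph{feasible} if $E_j(M)\le0$ for all $j$, and we call unit $j$ \emph{tight} if $E_j(M)\ge-\eta$.

\subsection*{Few Units Are Tight}

The fact that perturbations with a bounded hazard rate make near ties rare is familiar from \citet{kalai} and \citet{mpx}. We need a version that is uniform over many profiles and tolerates exceptional units.

\begin{lemma}\label{lem:tight}
Let $\mathcal M_0,\mathcal M_1,\dots$ be deterministic finite sets of profiles. With probability at least $1-\delta/4$, we have $\max_j\|\xi_j\|\le\rho$ and the following holds for all $m$ and $k$. If a feasible profile is within $\eta$ of some member of $\mathcal M_m$ in both entries of all but $k$ units, then it has at most
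\[
5k+8\log\big(2^{m+4}|\mathcal M_m|/\delta\big)
\]
tight units.
\end{lemma}

\begin{proof}
Fix $\hat M\in\mathcal M_m$ and condition on the directions $\xi_j/\|\xi_j\|$. By Lemma~\ref{lem:thr}(i),
\[
p_j:=\max(\hat M_j^+/b_j^+,\;\hat M_j^-/b_j^-)=c_j\|\xi_j\|^{N-2}
\]
for fixed numbers $c_j$, while the $\|\xi_j\|^2$ are independent $\chi^2_N$ variables. Put
\[
\zeta=\eta\rho^{N-2}=\frac1{8\rho^2}\le\frac1{24},\qquad q=\frac{1+\zeta}{1-2\zeta},
\]
so that $q^2-1\le8\zeta=\rho^{-2}$. If $c_j>0$, define $a_j>0$ by $c_ja_j^{N-2}=1-2\zeta$. Otherwise let $a_j=\infty$. Set
\[
U=\{j:a_j\le\rho,\ \|\xi_j\|\ge a_j\},\qquad V=\{j\in U:\|\xi_j\|>qa_j\}.
\]

The $\chi_N^2$ density is proportional to $x^{N/2-1}e^{-x/2}$, so $\Pr(\chi^2_N>x+x')\ge e^{-x'/2}\Pr(\chi_N^2>x)$ for $x,x'\ge0$. Given $U$, its members therefore belong to $V$ independently, each with probability at least $e^{-(q^2-1)\rho^2/2}>\frac12$. Hoeffding's inequality gives $\Pr(|V|<|U|/4\mid U)\le e^{-|U|/8}$. Hence
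\[
\Pr(|U|>4|V|+x)\le e^{-x/8}\qquad(x\ge0).
\]
Take $x=8\log(2^{m+4}|\mathcal M_m|/\delta)$. A union bound over all $m$ and $\hat M$ costs $\delta/8$, and requiring $\max_j\|\xi_j\|\le\rho$ costs another $\delta/8$.

On the remaining event, Lemma~\ref{lem:thr}(i) gives $\eta\le\zeta b_j^\pm$. Let $M$ be feasible and within $\eta$ of $\hat M$ outside a set $W$ of $k$ units. If $j\notin W$ is tight for $M$, then $E_j(\hat M)\ge-2\eta$, so $p_j\ge1-2\zeta$ and $j\in U$. If $j\in V$, then $p_j>1+\zeta$, so $E_j(\hat M)>\eta$, and feasibility forces $j\in W$. The number of tight units is thus at most $k+|U|\le5k+x$.
\end{proof}

\subsection*{Counting Curves}

Write $|\lambda|_X=\|X^\top\lambda\|_\infty$. Say that a norm on $\R^n$ has \emph{covering constant} $\Gamma$ if it dominates $|\cdot|_X$ and, for every $a>0$, its unit ball is covered by at most $\exp(\Gamma/a^2)$ balls of $|\cdot|_X$-radius $a$.

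The dual Sudakov inequality \citep{pajor} states that, for any seminorm $|\cdot|$, the Euclidean unit ball is covered by at most $\exp(C(\E|Z|)^2/a^2)$ balls of $|\cdot|$-radius $a$, where $Z\sim\mathcal N(0,I_n)$. When $\|x_j\|\le1$ we have $\E|Z|_X\le\sqrt{2\log(2d)}$. So the Euclidean norm has covering constant $C\rho^2$.

The \emph{envelope} of a curve $\Lambda$ in $\R^n$ is the profile $M_j^\pm=\max_t\pm\ip{x_j}{\Lambda(t)}$.

\begin{lemma}\label{lem:curves}
Fix a norm with covering constant $\Gamma$, and $R>0$. There is a set of at most $\exp(C\Gamma R^2/\eta^2)$ profiles such that the envelope of every curve that starts at $0$ and has length at most $R$ is within $\eta/2$ of one of them in all entries.
\end{lemma}

\begin{proof}
Parameterize the curve on $[0,1]$ so that it is $R$-Lipschitz. Let $L\ge0$ be the least integer with $R2^{-L}\le\eta/4$. For $0\le l\le L$, the increments of level $l$ are $\Lambda(i2^{-l})-\Lambda((i-1)2^{-l})$, for odd $i\le2^l$. Each has norm at most $R2^{-l}$. By binary expansion, every point $\Lambda(i2^{-L})$ is a sum of at most one increment from each level.

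Round the increments of level $l$ to a fixed net of $|\cdot|_X$-radius $\eta2^{-l/4}/28$. Since $\sum_l2^{-l/4}<7$, this determines every $\Lambda(i2^{-L})$ to within $\eta/4$, and hence the envelope to within $\eta/2$. The logarithm of the number of outcomes is at most
\[
\sum_{l\ge0}2^l\,\Gamma\Big(\frac{28R2^{-l}}{\eta2^{-l/4}}\Big)^2=\frac{28^2\,\Gamma R^2}{\eta^2}\sum_{l\ge0}2^{-l/2}.\qedhere
\]
\end{proof}

\subsection*{Completing the Proof}

Let $\mathcal M_m$ be the set given by Lemma~\ref{lem:curves} for the Euclidean norm and length $2^m$, and work on the event of Lemma~\ref{lem:tight}. With moving features, \eqref{eq:box} holds for $\theta_j(t)=\int_0^t\ip{x_j(t')}{r(t')}\,dt'$. So the profile $M_j^\pm=\max_{t\le T}\pm\theta_j(t)$ is feasible. By Lemma~\ref{lem:thr}(ii), every unit in $S(T)$ is tight for it.

Let $\Lambda(t)=\int_0^tr$, a curve of length $R$. For $t\le T$,
\[
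|\theta_j(t)-\ip{x_j(0)}{\Lambda(t)}|\le Y_j:=\int_0^T\|r(t')\|\,\|x_j(t')-x_j(0)\|\,dt'.
\]
Minkowski's inequality gives $\sum_jY_j^2\le R^2\Delta^2$. So at most $4R^2\Delta^2/\eta^2$ units have $Y_j>\eta/2$. Let $m\ge0$ be least with $2^m\ge R$. On all other units, $M$ is within $\eta$ of the member of $\mathcal M_m$ that approximates the envelope of $\Lambda$. Lemma~\ref{lem:tight} gives
\[
|S(T)|\le\frac{20R^2\Delta^2}{\eta^2}+\frac{C\rho^24^m}{\eta^2}+8\log\frac{2^{m+4}}\delta\le C\rho^{2N+2}(1+R^2)(1+\Delta^2).
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection*{The Potential}

Let $v_j$ be the coordinate of $u_j$ of least modulus, and define
\[
D(t)=\sum_j\Big[(\sigma_j^*)_+(b_j^+-\theta_j)+(\sigma_j^*)_-(b_j^-+\theta_j)\Big]+\frac{\sigma_0}2\sum_jv_j^2.
\]
Up to an additive constant, this is the usual Bregman potential of a mirror flow. By \eqref{eq:box} and Lemma~\ref{lem:thr},
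\begin{equation}\label{eq:pot}
D\ge0,\qquad\dot D=-\ip{r}{X(\sigma^*-\sigma)},\qquad\E D(0)\le CB.
\end{equation}
These facts hold for moving features as well.

Let $r^*=-\nabla F(X\sigma^*)$ and $G=|r^*|_X$, and choose $j^*$ with $|\ip{x_{j^*}}{r^*}|=G$. All three are deterministic. By Markov's inequality, with probability at least $1-\delta/4$,
\[
D(0)\le CB/\delta\qquad\text{and}\qquad b_{j^*}\le C/\delta.
\]
A convex function with a $1$-Lipschitz gradient satisfies
\[
F(f^*)\ge F(f)+\ip{\nabla F(f)}{f^*-f}+\tfrac12\|\nabla F(f)-\nabla F(f^*)\|^2.
\]
So for $t<T_\eps$,
\begin{equation}\label{eq:decay}
\dot D\le-\eps-\tfrac12\|r-r^*\|^2\le-\sqrt{2\eps}\,\|r-r^*\|.
\end{equation}
Put $\Lambda(t)=\int_0^t(r-r^*)$ and $R^*(t)=\int_0^t\|r-r^*\|$. Integrating \eqref{eq:decay} gives $T_\eps\le D(0)/\eps$ and $R^*(T_\eps)\le CQ$. Also, applying \eqref{eq:box} to $j^*$, for all $t$ we have
\begin{equation}\label{eq:drift}
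\theta(t)=X^\top\Lambda(t)+tX^\top r^*,\qquad tG\le b_{j^*}+R^*(t).
\end{equation}

\subsection*{The Number of Activated Units}

Define vectors in $\R^{n+1}$ by
\[
\tilde x_j=\frac1{\sqrt2}\Big(x_j,\frac{\ip{x_j}{r^*}}G\Big),\qquad\tilde r=\sqrt2\,(r-r^*,G),
\]
with $0/0=0$. The $\tilde x_j$ form a deterministic dictionary, and $\ip{\tilde x_j}{\tilde r}=\ip{x_j}r$. By \eqref{eq:drift}, $\int_0^t\|\tilde r\|\le\sqrt2\,(2R^*(t)+b_{j^*})$. Theorem~\ref{thm:law} with $\Delta=0$ gives, outside a further event of probability $\delta/4$,
\begin{equation}\label{eq:count}
|S(t)|\le C\rho^{2N+2}\big(R^*(t)+1/\delta\big)^2\qquad\text{for all }t.
\end{equation}
Taking $t=T_\eps$ proves \eqref{eq:maurey}.

\subsection*{The Entropy Bound}

Let $\mathsf N(\mathcal K,\mathcal L)$ be the number of translates of $\mathcal L$ needed to cover $\mathcal K$, and let $\mathcal B$ be the Euclidean unit ball. \citet{ams} proved that there are absolute constants $c,C>0$ such that
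\[
\log\mathsf N(\mathcal B,\mathcal K^\circ)\le C\log\mathsf N(\mathcal K,c\mathcal B)
\]
for every symmetric convex body $\mathcal K$ with polar $\mathcal K^\circ$. Apply this in the span of the dictionary, to $\mathcal K=(2^{m+1}/\eta)\operatorname{conv}\{\pm x_j\}$. Orthogonal projection onto that span preserves $|\cdot|_X$. We find that $2^m\mathcal B$ has a net of $|\cdot|_X$-radius $\eta/2$ with at most $\exp(CH(c\eta2^{-m-1}))$ points. The segment $\{tX^\top r^*:0\le tG\le2^m\}$ has a net of $\ell_\infty$-radius $\eta/2$ with at most $1+2^{m+1}/\eta$ points.

Let $\mathcal M_m$ consist of the profiles $(\hat\theta,-\hat\theta)$, where $\hat\theta=X^\top\lambda+\omega$ with $\lambda$ in the first net and $\omega$ in the second. Apply Lemma~\ref{lem:tight} to these sets, at a further cost of $\delta/4$.

For $t\le T_\eps$, there is an $m\ge0$ with $\max(\|\Lambda(t)\|,tG)\le2^m\le CQ$. By \eqref{eq:drift}, the feasible profile $(\theta(t),-\theta(t))$ is within $\eta$ of a member of $\mathcal M_m$ in all entries. Every unit in $A(t)$ is tight for it. Lemma~\ref{lem:tight} with $k=0$ gives \eqref{eq:entropy}. \qed

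\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

The additional idea is that a unit with the right sign contributes almost nothing to $D$ beyond its current error. A similar inequality drives the analysis of the inverse scale space flow by \citet{osher}.

Let $I$ be the support of $\sigma^*$. By Lemma~\ref{lem:thr}(iii) and Appendix~\ref{app:main}, with probability at least $1-\delta$ both \eqref{eq:count} and $\sum_{j\in I}b_j^2\le Ck/\delta$ hold, and $\max_j\|\xi_j\|\le\rho$. Note that $\mu\le1$ and $dK\sigma_0\le\sqrt\eps$. Put
\[
e(t)=\|r-r^*\|+\sqrt\eps=\|X(\sigma-\sigma^*)\|+\sqrt\eps.
\]

Suppose that $t\le T_\eps$ and $|S(t)|\le s$. Then $\sigma-\sigma^*$ is the sum of an $(s+k)$-sparse vector and a vector of $\ell_1$ norm at most $\sqrt\eps$. Hence $\|\sigma-\sigma^*\|\le2e/\sqrt\mu$.

Consider the bracket in $D$ for some $j\in I$. If $\sigma_j\sigma_j^*\le0$, it is at most $|\sigma_j-\sigma_j^*|b_j$. Otherwise, Lemma~\ref{lem:thr}(iv) bounds it by $|\sigma_j-\sigma_j^*|b_j+2\sigma_0(v_j^2+\rho^2)$. Moreover,
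\[
\sigma_0v_j^2\le\sigma_0^{1/3}|\sigma_j|^{2/3}\le\sigma_0^{1/3}\big(1+\|\sigma^*\|_1+\|\sigma-\sigma^*\|\big).
\]
The assumption on $\sigma_0$ then gives $\sigma_0\sum_j(v_j^2+\rho^2)\le2\sqrt\eps+\|\sigma-\sigma^*\|$. Altogether,
\[
D\le\Big(\big(\textstyle\sum_{j\in I}b_j^2\big)^{1/2}+3\Big)\|\sigma-\sigma^*\|+6\sqrt\eps\le Je,\qquad J=C\sqrt{\frac k{\mu\delta}}.
\]
Since $S$ is increasing, this holds throughout $[0,t]$.

By \eqref{eq:decay}, $\dot D\le-e^2/3$ before $T_\eps$. As $D+J\sqrt\eps\le2Je$, we get $e\le-6J\dot D/(D+J\sqrt\eps)$. Integrating, and using $e(0)\le\|\sigma^*\|_1+2\sqrt\eps$,
\[
R^*(t)\le6J\log\Big(1+\frac{D(0)}{J\sqrt\eps}\Big)\le\bar R:=6J\log\Big(3+\frac{\|\sigma^*\|_1}{\sqrt\eps}\Big).
\]

For $C_0$ large enough, \eqref{eq:count} shows that $R^*(t)\le\bar R+1$ implies $|S(t)|\le s$. For $t\le T_\eps$ we have just shown that this in turn implies $R^*(t)\le\bar R$. Since $R^*$ is continuous and starts at zero, $R^*(T_\eps)\le\bar R$, and so $|S(T_\eps)|\le s$. \qed

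\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

It suffices to show that $\|\sigma(t)\|_\infty\le C\log d/d$ for all $t$, with $C$ absolute. The output of a restriction to $cd/\log d$ coordinates then has $e_0$ component at most $\frac12$, and so has loss at least $\frac18$.

\subsection*{Uniform Initialization}

All $\sigma_j$ are equal by symmetry. The loss starts below $1$ and does not increase, so $|1-d\sigma_j/\sqrt2|\le\sqrt2$. Thus $|\sigma_j|\le4/d$.

\subsection*{Depth Two}

Let $P_j^\pm=(w_{j,1}\pm w_{j,2})^2/4$ and $a=1/\sqrt2-\frac12\sum_j\sigma_j$. Then $\ip{x_j}r=a-\sigma_j/2$, and
\[
\sigma_j=P_j^+-P_j^-,\qquad\dot P_j^\pm=\pm(2a-\sigma_j)P_j^\pm.
\]
In particular, $c_j=\sqrt{P_j^+P_j^-}$ is constant. The variables $2P_j^\pm(0)/\sigma_0$ are independent $\chi_1^2$. So for large $d$, the following both hold with probability at least $1-1/d$:
\begin{itemize}
\item All $P_j^\pm(0)$ are at most $m:=4\sigma_0\log d$.
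\item At least $d/2$ units have both $P_j^\pm(0)\ge\sigma_0/100$. We call these units typical.
\end{itemize}

We claim that $a(t)>0$ for all $t$. This is true at $t=0$. While $a\ge0$, a negative $\sigma_j$ increases, so
\begin{equation}\label{eq:floor}
\sigma_j\ge\min(\sigma_j(0),0)\ge-m.
\end{equation}
At a first zero of $a$ we would have $\sum_j\sigma_j=\sqrt2$ and $2\dot a=\sum_j\sigma_j\sqrt{\sigma_j^2+4c_j^2}$. The positive terms sum to at least $2/d$ by Cauchy--Schwarz, and the negative terms sum to at least $-3dm^2$. Then $\dot a>0$, which is impossible at a first zero. This proves the claim.

Since $P_j^+P_j^-$ is constant, $P_j^+$ increases with $\sigma_j$ and $P_j^-$ decreases with it. So \eqref{eq:floor} gives $P_j^-\le\max(P_j^-(0),c_j)\le m$ for all $j$, and $P_i^+\ge\min(P_i^+(0),c_i)\ge\sigma_0/100$ for typical $i$. For typical $i$ and any $j$,
\[
\frac d{dt}\log\frac{P_j^+}{P_i^+}=\sigma_i-\sigma_j\le P_i^++m-P_j^+\le(1+400\log d)P_i^+-P_j^+.
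\]
The ratio $P_j^+/P_i^+$ starts at most $400\log d$, so it never exceeds $1+400\log d$. Finally, $a>0$ gives $\sum_iP_i^+\le\sqrt2+dm\le2$. At each time some typical unit therefore has $P_i^+\le4/d$, and
\[
|\sigma_j|\le\max(P_j^+,P_j^-)\le4(1+400\log d)/d.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:class}}\label{app:class}

We first check, by Maurey's sampling argument, that the $\ell_1$ norm has covering constant $C\rho^2\log(2n)$. It dominates $|\cdot|_X$ because the entries of $X$ lie in $[-1,1]$, so one ball suffices for radius $a\ge1$. A point of the $\ell_1$ unit ball is the mean of a distribution on $0$ and the $2n$ signed basis vectors. By Hoeffding's inequality and a union bound over the columns, some average of $k=\lfloor2\log(2d)/a^2\rfloor+1$ samples is within $a$ of it in $|\cdot|_X$. There are at most $(2n+1)^k$ such averages.

The residual $r$ has positive entries, so $\ip{X\sigma^*}r\ge\gamma\|r\|_1$. By \eqref{eq:box}, for every $t$,
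\[
\gamma\int_0^t\|r\|_1\le\ip{\sigma^*}{\theta(t)}\le\sum_j|\sigma_j^*|b_j.
\]
With probability at least $1-\delta/2$, the right side is at most $C/\delta$. On every finite interval, the curve $\int_0^tr$ then has $\ell_1$ length at most $C/(\gamma\delta)$. Its envelope is feasible, and every activated unit is tight for it. Lemmas~\ref{lem:tight} and~\ref{lem:curves}, with the $\ell_1$ norm and no exceptional units, give $|S(t)|\le s$.

Since $\int_0^\infty\|r\|_1<\infty$, we have $r\to0$ along a sequence of times. For both losses this forces $\ell\to0$ along that sequence, and then as $t\to\infty$ by monotonicity. So all entries of $X\sigma(t)$ tend to infinity. Pruning changes each by at most $dK\sigma_0$, and the pruned model is eventually correct on all examples.

For the last claim we use the bound of \citet{blumer}. With probability at least $1-\delta$, every hypothesis that is consistent with the sample, in a class with growth function $\Pi$, has error at most $\frac2n\log_2(2\Pi(2n)/\delta)$. For halfspaces with at most $s$ nonzero weights, Sauer's lemma and a union over supports give $\Pi(2n)\le(2dn)^{Cs}$. Since $\log(2/\delta)\le Cs$, the claim follows. \qed

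\section{Proof of Theorem \ref{thm:nonlinear}}\label{app:nonlinear}

Let $x_j(t)=\phi(z_j(t))$ and $r=y-X(t)\sigma$. The joint flow exists for all time since $\ell\ge0$, and the weights satisfy \eqref{eq:flow} with these moving features. Take $\sigma_j^*=a(z_j(0))/d$. Then
\[
\E\|\sigma^*\|_1\le1,\qquad\E\|\sigma^*\|^2\le1/d,\qquad\E\|X(0)\sigma^*-y\|^2\le1/d.
\]
By \eqref{eq:pot} and Markov's inequality, with probability at least $1-\delta/2$,
\[
D(0)\le C/\delta,\qquad\|\sigma^*\|+\|X(0)\sigma^*-y\|\le C/\sqrt{\delta d}.
\]
We also work on the event of Theorem~\ref{thm:law}, applied conditionally on $z(0)$. On it $\max_j\|\xi_j\|\le\rho$, so $\|r(0)\|\le1+dK\sigma_0\le2$ and the initial loss is at most $2$.

Let $T$ be the first time at which $\ell\le\eps$ or $\|X(t)\sigma^*-y\|\ge\sqrt\eps/2$. Before $T$ we have $\|r\|\ge\sqrt{2\eps}$, and
\[
\dot D=-\|r\|^2-\ip r{X(t)\sigma^*-y}\le-\tfrac12\|r\|^2=-\ell.
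\]
Hence $\int_0^T\ell\le D(0)$. So $T$ is finite, and $R=\int_0^T\|r\|\le2D(0)/\sqrt\eps$.

Along the flow, $\|\dot z\|^2\le-\kappa\dot\ell$. The Lipschitz property of $\phi$ and Cauchy--Schwarz give
\[
\Delta^2\le\Big(\int_0^T\|\dot z\|\Big)^2\le\kappa\int_0^T\ell\;\int_0^T\frac{-\dot\ell}{\ell}\le\kappa D(0)\log\frac2\eps.
\]
Thus $1+\Delta^2\le C\bar\kappa/\delta$. By the assumption on $d$,
\[
\|X(T)\sigma^*-y\|\le\|X(0)\sigma^*-y\|+\Delta\|\sigma^*\|\le C\sqrt{\frac{\bar\kappa}{\delta^2d}}<\frac{\sqrt\eps}2.
\]
So $T$ is the first time at which $\ell\le\eps$. Theorem~\ref{thm:law}, with $1+R^2\le C/(\delta^2\eps)$, gives the bound on $|S(T)|$. Pruning changes the output by at most $dK\sigma_0\le\sqrt\eps$, so the pruned network has loss at most $\frac12(\sqrt{2\eps}+\sqrt\eps)^2<3\eps$. \qed

\end{document}
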